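# Security Values of MinSup Problems with Quasi-variational Inequality Constraints on Large Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk-averse leader takes a decision at every node of a network of bounded degree, and followers placed at the nodes reply with a solution of a quasi-variational inequality. Strategy sets are compact, the followers' constraint sets are convex, and the data are continuous and of finite range. We ask whether the regularized security values of Lignola and Morgan converge when first the network grows and then the tolerance vanishes.

For any class of graphs of bounded degree, we prove that they converge for all data and all locally convergent sequences of marked networks if and only if the class is hyperfinite. The limit is then the security value of the limit network. A single linear monotone variational inequality detects every class that is not hyperfinite.

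We next show that local-global convergence, which suffices for all regularized optimistic values, does not suffice for security values. With a linear monotone lower level and a cost convex in the followers' variables, they can oscillate between 1/2 and 1. Consequently, no continuous function of finitely many optimistic values of finite range approximates this security value on all networks with uniform error below 1/4. For monotone variational inequalities and smooth concave costs, local-global convergence does suffice.

## 1 Introduction

In a two-stage model a leader commits to a decision $x$ and the followers answer with an equilibrium. When the set $\mathcal Q(x)$ of equilibria has several elements, a minimizing leader can evaluate $x$ in two extreme ways:

(i) *optimistically*, by the least cost over $\mathcal Q(x)$;

(ii) *pessimistically*, by the greatest cost over $\mathcal Q(x)$.

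The second attitude leads to a MinSup problem, whose infimal value is the *security value*.

Lignola and Morgan [13] studied this value when $\mathcal Q(x)$ is the solution set of a quasi-variational inequality. They showed that it is unstable under perturbations and proposed a remedy: replace solutions by $\varepsilon$-solutions, let the perturbation vanish, and only then let $\varepsilon$ tend to zero. Their goal was to justify this scheme under the weakest possible assumptions.

In [13] the number of lower-level variables is fixed. However, in the social and economic networks that motivate that work, a natural perturbation is a change of the network itself, including its size. Often a large network is known only through a sample of neighborhoods. This is the situation considered here.

More precisely, fix $\Delta\ge2$. A *network* $N$ is a finite simple graph $(V,E)$ with degrees at most $\Delta$, whose nodes and edges carry marks in a compact metric space $\Theta$. The leader chooses $x\in H^V$ and the followers choose $u\in K^V$, where $H$ is a nonempty compact metric space and $K\subseteq\mathbb R^h$ is nonempty, compact and convex. Node $v$ has a cost $f_v(x,u)$, an operator $A_v(x,u)$ and a constraint set $S_v(x,u)$, determined by a neighborhood of $v$ of fixed radius. Put

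$$\bar f=\frac1{|V|}\sum_v f_v,\qquad A=(A_v)_v,\qquad S=\prod_vS_v,\qquad \langle a,b\rangle=\frac1{|V|}\sum_v a_v\cdot b_v .$$

Norms and distances on $(\mathbb R^h)^V$ refer to this scalar product. For $\varepsilon\ge0$, the approximate solutions and approximate security values of [13] are

$$\mathcal Q_\varepsilon(x)=\{u\in K^V:\ d(u,S(x,u))\le\varepsilon,\ \ \langle A(x,u),u-w\rangle\le\varepsilon\ \ \forall\,w\in S(x,u)\},$$

$$\omega_\varepsilon(N)=\inf_{x\in H^V}\ \sup_{u\in\mathcal Q_\varepsilon(x)}\bar f(x,u).$$

The exact security value is $\omega_0(N)$. Given a sequence $(N_n)_n$, set

$$\omega^-=\lim_{\varepsilon\downarrow0}\liminf_n\omega_\varepsilon(N_n),\qquad \omega^+=\lim_{\varepsilon\downarrow0}\limsup_n\omega_\varepsilon(N_n).$$

We say that *the security values converge* if $\omega^-=\omega^+$.

Two notions of convergence are standard for sparse networks. *Local* convergence [6], [2] concerns the statistics of neighborhoods. It has been used to pass to the limit in network equilibria under uniqueness or stability assumptions [18], [3]. The stronger *local-global* convergence [7], [11] controls single-level optimization and has recently been applied to optimal control [24].

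On *hyperfinite* classes, such as planar graphs of bounded degree, neighborhood statistics determine much of the global structure [9], [11], [19]. Hyperfiniteness also arises in the different problem of coordination by local communication; see [22] and the references therein.

Our aim is to determine what these notions give for security values, without uniqueness at the lower level. There are two main results.

- Local convergence guarantees convergence of the security values on a class of graphs, for arbitrary marks and data, exactly when the class is hyperfinite (Theorem 4.1). Sufficiency adapts a known partitioning technique. The main point is necessity, which holds for every class of bounded degree, with no closure or expansion assumption.
- Local-global convergence does not guarantee convergence of the security values (Theorem 5.1), although it does so for optimistic values.

The second result bears on a long-standing approach to pessimistic problems, which replaces them by optimistic or single-level ones [15], [23]. For linear multi-follower problems, the optimistic and pessimistic versions are respectively NP-complete and $\Sigma_2^p$-complete [4], which gives a conditional obstruction to efficient reformulations. Corollary 5.1 gives an unconditional obstruction to reformulations of finite range, even approximate ones.

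Section 2 collects the tools, and Section 3 gives estimates independent of the size of the network. Sections 4 and 5 treat the two notions of convergence.

## 2 Preliminaries

We refer to [2] for rooted networks. Connected rooted networks, finite or infinite, with degrees at most $\Delta$ and marks in a compact metric space form a compact metrizable space. Decisions such as $x$ and $u$ are treated as additional marks. The ball $B_r(v)$ is the subnetwork induced by the nodes within distance $r$ of $v$. It has at most $\Delta^{r+1}$ nodes.

• A function $g$ of rooted networks is *local* if it is continuous and depends only on the isomorphism class of the ball of some fixed radius around the root. We write $g_v$ for its value at the root $v$ and $\bar g$ for its average over a finite network.

• A sequence $(N_n)_n$ *converges locally* to $\mu$ if the law of the component of a uniformly chosen root converges weakly to $\mu$. Equivalently, $\bar g(N_n)\to\mathbb E_\mu g$ for every real local function $g$.

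• For a finite set $Y$, let $\mathcal D_Y(N)$ be the set of laws of $(N,y,o)$, where $y$ ranges over $Y^V$ and the root $o$ is uniform. The sequence *converges locally-globally* if, for every finite $Y$, the sets $\mathcal D_Y(N_n)$ converge in the Painlevé–Kuratowski sense. By compactness, this is the same as Hausdorff convergence.

• A law is *unimodular* if it satisfies the mass transport principle
$$\mathbb E\sum_v m(N,o,v)=\mathbb E\sum_v m(N,v,o)$$
for every nonnegative invariant Borel function $m$. Unimodular laws form a weakly compact set containing all uniformly rooted finite networks. Unimodularity is preserved by adding independent identically distributed labels and by invariant Borel changes of the marks. Under a unimodular law, a property that holds almost surely at the root holds almost surely at all nodes.

• A class $\mathcal G$ of finite graphs is *hyperfinite* if for every $\eta>0$ there is $k$ such that each graph of $\mathcal G$ can be split into components of at most $k$ nodes by deleting at most $\eta|V|$ edges. Planar graphs of bounded degree are an example [14]. A network is *on* $\mathcal G$ if its underlying graph belongs to $\mathcal G$.

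A *model* consists of $\Theta,H,K$ and data satisfying the following assumptions, which are made throughout:

$L_1)$ $S$ is a local function with values in the nonempty compact convex subsets of $K$, endowed with the Hausdorff metric;

$L_2)$ $A$ is a local function with values in $\mathbb R^h$;

$U_1)$ $f$ is a real local function.

Kakutani's theorem, applied to $u\mapsto\operatorname{argmin}_{w\in S(x,u)}\langle A(x,u),w\rangle$, shows that $\mathcal Q_0(x)\ne\emptyset$.

The following lemma is a version of the local partitions of [10].

**Lemma 2.1** *Let $\mathcal G$ be hyperfinite, $r\ge1$ and $\alpha>0$. There are integers $k,t$ and an invariant rule which uses independent coins at the nodes to partition any graph of degree at most $\Delta$, finite or infinite, into connected pieces of at most $k$ nodes, in such a way that:*

*(i) the piece $P_v$ containing $v$ is determined by the graph and the coins in $B_t(v)$;*

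*(ii) for every graph in $\mathcal G$ and a uniform root $o$, one has $\mathbb P(B_r(o)\not\subseteq P_o)\le\alpha$.*

**Proof**
Fix $\delta>0$ and take $k$ from the definition of hyperfiniteness with $\eta=\delta^2$. Start with $R_0=V$. Call a connected set $T\subseteq R_j$ *removable* if $|T|\le k$ and at most $\delta|T|$ edges join $T$ to $R_j\setminus T$.

In round $j$ each node tosses a fair coin. The removable sets which are components of the subgraph induced by the heads in $R_j$ become pieces. The remaining nodes form $R_{j+1}$. Each removable set becomes a piece with probability at least $p=2^{-k(\Delta+1)}$.

For a graph in $\mathcal G$, intersect the parts given by hyperfiniteness with $R_j$ and split them into connected components. Those which are not removable contain at most $2\delta|V|$ nodes in total. Hence
$$\mathbb E|R_{j+1}|-2\delta|V|\le(1-p)\big(\mathbb E|R_j|-2\delta|V|\big).$$
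Stop after $J$ rounds, where $(1-p)^J\le\delta$, and make each remaining node a piece. Property (i) is clear.

The expected number of edges between pieces is at most $\delta(1+3\Delta)|V|$. So the probability in (ii) is at most $2\Delta^{r+1}(1+3\Delta)\delta$, which is below $\alpha$ for small $\delta$. $\square$

## 3 Approximating security values

Regularization is needed even on the simplest networks.

**Example 3.1** Let $\Delta=2$, let $N_n$ be the cycle of length $n$, and let $H$ be a point. Take
$$K=[-1,1],\qquad A=0,\qquad S_v=\Big\{-\tfrac12\sum_{w\sim v}u_w\Big\},\qquad f_v=u_v^2 .$$
Exact solutions satisfy $\sum_{vw\in E}(u_v+u_w)^2=0$. Thus $\omega_0(N_n)$ is $1$ for even $n$ and $0$ for odd $n$. On an odd cycle, alternating signs with one defect give $d(u,S(u))=\sqrt{2/n}$. Hence $\omega_\varepsilon(N_n)=1$ whenever $n\ge2/\varepsilon^2$, and $\omega^-=\omega^+=1$.

We first compare regularization with penalization. Define the local functions
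$$d_v=d(u_v,S_v),\qquad \gamma_v=\max_{w\in S_v}A_v\cdot(u_v-w),\qquad \rho_v=d_v+\max\{\gamma_v,0\},$$
and put $g_\lambda=f-\lambda\rho$. Let $M\ge1$ bound $|f_v|$, $|A_v|$ and the diameter of $K$. For a real local function $g$, set
$$W(N,x;g)=\max_{u\in K^V}\bar g(x,u),\qquad W(N;g)=\min_{x\in H^V}W(N,x;g).$$

**Proposition 3.1** *For every network, every $x$, and all $\lambda>0$ and $\varepsilon\ge0$,*
$$\max_{\mathcal Q_\varepsilon(x)}\bar f\le W(N,x;g_\lambda)+3M\lambda\varepsilon. \tag{1}$$
*If $0<\varepsilon\le1$ and $\lambda\ge2M^2/\varepsilon^2$, then*
$$W(N,x;g_\lambda)\le\max_{\mathcal Q_\varepsilon(x)}\bar f. \tag{2}$$
*Consequently,*
$$\omega^-=\inf_{\lambda>0}\liminf_nW(N_n;g_\lambda),\qquad \omega^+=\inf_{\lambda>0}\limsup_nW(N_n;g_\lambda). \tag{3}$$

**Proof**
If $u\in\mathcal Q_\varepsilon(x)$, then $\bar d\le\varepsilon$ and $\bar\gamma\le\varepsilon$. Since $\gamma_v\ge-Md_v$, we get $\bar\rho\le(M+2)\varepsilon\le3M\varepsilon$. This proves (1).

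An exact solution has $\bar g_\lambda\ge-M$, so a maximizer $u$ of $\bar g_\lambda$ satisfies $\bar\rho\le2M/\lambda\le\varepsilon^2/M$. Therefore $d(u,S(x,u))^2\le M\bar\rho\le\varepsilon^2$ and $\bar\gamma\le\varepsilon$. Thus $u\in\mathcal Q_\varepsilon(x)$, which proves (2).

Taking the infimum in $x$ and passing to the limits gives (3). $\square$

**Proposition 3.2** *Let $\mathcal G$ be hyperfinite, let $g$ be a real local function of radius $r$, and let $\alpha>0$. Regard the pieces of Lemma 2.1 as induced subnetworks and, averaging over the coins, put*
$$\psi_v=\mathbb E\,W(P_v,x;g),\qquad \varphi_v=\mathbb E\,W(P_v;g).$$
*Then $\psi$ and $\varphi$ are local, $\varphi\le\psi$, and every network on $\mathcal G$ satisfies*
$$|W(N,x;g)-\bar\psi(N,x)|\le2\alpha\|g\|_\infty,\qquad |W(N;g)-\bar\varphi(N)|\le2\alpha\|g\|_\infty. \tag{4}$$

**Proof**
The partition does not depend on the marks, and the value of a piece is continuous in its marks. This gives locality, and $\varphi\le\psi$ is immediate.

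Deleting the edges between pieces changes $g_v$ only if $B_r(v)\not\subseteq P_v$, and then by at most $2\|g\|_\infty$. After the deletion, both the maximization in $u$ and the minimization in $x$ separate over the pieces. The resulting values are
$$\frac1{|V|}\sum_vW(P_v,x;g)\qquad\text{and}\qquad\frac1{|V|}\sum_vW(P_v;g).$$
Taking expectations proves (4). $\square$

**Corollary 3.1** *Let $\mathcal G$ be hyperfinite. For every model and all $\varepsilon,\eta\in(0,1]$, there are integers $t,q$ and an estimator with the following property. For any network $N$ on $\mathcal G$, given only the balls of radius $t$ around $q$ independent uniform nodes, the estimator returns with probability at least $2/3$ a number in*
$$[\,\omega_0(N)-\eta,\ \omega_\varepsilon(N)+\eta\,].$$

**Proof**
For $\lambda=2M^2/\varepsilon^2$, Proposition 3.1 gives $\omega_0(N)\le W(N;g_\lambda)\le\omega_\varepsilon(N)$. Choose $\alpha$ with $2\alpha\|g_\lambda\|_\infty\le\eta/2$ and return the sample mean of $\varphi$. Chebyshev's inequality gives a suitable $q$ independent of $N$. $\square$

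### Variational inequality constraints case

Monotonicity and concavity allow one to eliminate the followers on arbitrary networks. The argument combines Tikhonov regularization with Molodtsov's device (see [15]).

**Proposition 3.3** *Assume that the following hold on the networks under consideration:*

$L_3)$ *$S$ does not depend on $u$, and $A(x,\cdot)$ is monotone on $K^V$ for every $x$;*

$U_2)$ *there is a local function $D$ such that $\bar f(x,u')\le\bar f(x,u)+\langle D(x,u),u'-u\rangle$ for all $x,u,u'$.*

*Then there is $C$ such that, for each $\alpha\in(0,1]$, some local function $g^\alpha$ of the marks and of $x$ satisfies*
$$\omega_\varepsilon(N)-C(\alpha+\varepsilon/\alpha)\ \le\ \min_x\bar g^\alpha(N,x)\ \le\ \omega_{C\alpha}(N)+\alpha \tag{5}$$
*for all $\varepsilon\ge0$ and all these networks.*

Condition $U_2)$ holds when $\bar f(x,\cdot)$ is concave and $f$ has continuous derivatives in $u$.

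**Proof**
Constants denoted by $C$ depend only on the model and on $D$. Fix $x$. The operator $T=A-\alpha D+\alpha^2\,\mathrm{Id}$ is continuous, bounded by $C$, and strongly monotone with modulus $\alpha^2$. Let $u^*$ be the unique solution of its variational inequality on $S(x)$. Then $u^*\in\mathcal Q_{C\alpha}(x)$.

Let $u\in\mathcal Q_\varepsilon(x)$. Monotonicity gives $\langle A(u^*),u-u^*\rangle\le\varepsilon$. Projecting $u$ onto $S(x)$ gives $\langle T(u^*),u-u^*\rangle\ge-C\varepsilon$. Hence
$$\bar f(x,u)-\bar f(x,u^*)\le\langle D(u^*),u-u^*\rangle\le C(\alpha+\varepsilon/\alpha).$$

Starting from a constant vector, iterate $u^{j+1}=\operatorname{proj}_{S(x)}(u^j-\tau T(u^j))$, where $0<\tau<1/2$. For $j\ge1$,
$$\|u^{j+1}-u^*\|^2\le(1-2\tau\alpha^2)\|u^j-u^*\|^2+C\tau^2 .$$
By $U_2)$, $\bar f(x,\cdot)$ is $C$-Lipschitz. We can therefore choose $\tau$ and $j$, independently of $N$ and $x$, so that $|\bar f(x,u^j)-\bar f(x,u^*)|\le\alpha$. The projection acts node by node, so $g^\alpha_v=f_v(x,u^j)$ is local, and (5) follows. $\square$

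## 4 Asymptotically approximating security values: local convergence

We first define the limit problem. Given a local limit $\mu$, let $\mathcal X(\mu)$ be the set of unimodular laws of $(N,x,o)$ with marginal $\mu$. For $\nu\in\mathcal X(\mu)$, let $\mathcal U(\nu)$ be the nonempty compact set of unimodular laws of $(N,x,u,o)$ with marginal $\nu$.

Let $\mathcal Q(\nu)$ consist of the laws $\pi\in\mathcal U(\nu)$ with $\mathbb E_\pi\rho=0$. Under these laws the quasi-variational inequality holds exactly at every node. The security value of $\mu$ is
$$\omega(\mu)=\inf_{\nu\in\mathcal X(\mu)}\ \sup_{\pi\in\mathcal Q(\nu)}\mathbb E_\pi f .$$

**Proposition 4.1** *If $\mathcal G$ is hyperfinite and the networks $N_n$ on $\mathcal G$ converge locally to $\mu$, then*
$$\omega^-=\omega^+=\omega(\mu).$$

**Proof**
Fix a real local function $g$ and put $W(\nu;g)=\max_{\pi\in\mathcal U(\nu)}\mathbb E_\pi g$. Use the notation of Proposition 3.2, with $\beta=2\alpha\|g\|_\infty$. We claim that
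$$|W(\nu;g)-\mathbb E_\nu\psi|\le\beta\qquad\forall\,\nu\in\mathcal X(\mu). \tag{6}$$

The bound in Lemma 2.1(ii) passes to $\mu$. Thus evaluating $g$ inside the piece of the root changes its expectation by at most $\beta$. By mass transport, the new expectation equals that of the average of $g$ over the subnetwork $P_o$.

Adding independent coins to any $\pi\in\mathcal U(\nu)$ therefore gives $\mathbb E_\pi g\le\mathbb E_\nu\psi+\beta$. Conversely, add coins to $\nu$, order each piece by further independent labels, and select a maximizing $u$ on each piece by a Borel rule. This produces $\pi\in\mathcal U(\nu)$ with $\mathbb E_\pi g\ge\mathbb E_\nu\psi-\beta$, and (6) is proved.

By (4), (6) and $\varphi\le\psi$,
$$\limsup_nW(N_n;g)\le\mathbb E_\mu\varphi+\beta\le\inf_\nu W(\nu;g)+2\beta .$$
Now let $x_n$ attain $W(N_n;g)$. Choose a subsequence realizing the lower limit along which $(N_n,x_n)$ converges locally to some $\nu\in\mathcal X(\mu)$. Then
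$$\liminf_nW(N_n;g)\ge\mathbb E_\nu\psi-\beta\ge W(\nu;g)-2\beta .$$
Since $\alpha$ is arbitrary,
$$\lim_nW(N_n;g)=\inf_{\nu\in\mathcal X(\mu)}W(\nu;g). \tag{7}$$

In particular $W(\nu;g_\lambda)\ge-M$ for every $\nu$, so a maximizing law $\pi_\lambda$ has $\mathbb E_{\pi_\lambda}\rho\le2M/\lambda$. A cluster point $\pi$ as $\lambda\to\infty$ belongs to $\mathcal Q(\nu)$ and satisfies $\mathbb E_\pi f\ge\inf_\lambda W(\nu;g_\lambda)$. The reverse inequality holds for every law in $\mathcal Q(\nu)$. Hence
$$\inf_\lambda W(\nu;g_\lambda)=\max_{\pi\in\mathcal Q(\nu)}\mathbb E_\pi f .$$
The conclusion follows from (3) and (7) by exchanging the two infima. $\square$

The converse rests on a structural lemma. The *cycle rank* of a graph is the dimension of its cycle space over $\mathbb F_2$. It equals the number of edges, minus the number of nodes, plus the number of components.

The lemma is a finite counterpart of the existence of nonamenable invariant subforests [5]. Kun [12] proved a related result for subgraphs of a power of a graph. The use of a sparse family of random walks is inspired by [8].

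**Lemma 4.1** *Let $\mathcal G$ have degrees at most $\Delta$ and not be hyperfinite. There is $c>0$ such that, for every $\ell\ge2$, some graph $(V,E)\in\mathcal G$ has a spanning subgraph with no cycle of length at most $\ell$ and with cycle rank at least $c|V|$.*

**Proof**
Let $\eta\in(0,1)$ witness the failure of hyperfiniteness, and put
$$\kappa=1-\frac{\eta^2}{16\Delta^2},\qquad b=\frac{1+\kappa}{1-\kappa}.$$
Fix an integer $R$, independent of $\ell$, so large that
$$10b^2\sum_{j\ge3}j^2(9b^3/R)^j\le R^{-2}. \tag{8}$$
Take $k\ge\max\{\Delta^{2\ell R+1},2R^2\}$. Choose a graph in $\mathcal G$ that cannot be split into components of at most $k$ nodes by deleting at most $\eta|V|$ edges.

*Step 1: a subgraph in which small sets expand.* Repeatedly remove a nonempty set $T$ of at most $k$ nodes that is joined to the remaining nodes by at most $\eta|T|/2$ edges. Let $U$ be what is left, and let $m=|U|$.

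At most $\eta|V|/2$ edges have been cut, so $U$ spans more than $\eta|V|/2$ edges. Hence $m\ge\eta|V|/\Delta$. Also $m>k$, since otherwise $U$ could be removed.

Let $L$ be the Laplacian of the graph induced on $U$. The matrix $P=I-L/(2\Delta)$ is symmetric, stochastic and positive semidefinite. If $z$ is supported on at most $k$ nodes, summation over the level sets of $z^2$ and the Cauchy–Schwarz inequality give
$$\frac\eta2\sum_vz_v^2\le\sum_{vw}|z_v^2-z_w^2|\le(z^\top Lz)^{1/2}\Big(2\Delta\sum_vz_v^2\Big)^{1/2}.$$
Thus every principal submatrix of $P$ of order at most $k$ has norm at most $\kappa$. Applying this to balls yields
$$P^t(v,v)\le\kappa^t\qquad(0\le t\le2\ell R). \tag{9}$$

*Step 2: random walks with many intersections and few short cycles.* Let $q=\lceil8b^2m/R^2\rceil+1$, so that $q\le9b^2m/R^2$. Take $q$ independent walks $(X^i_t)_{0\le t<R}$ with transition matrix $P$ and uniform starting points. Let $\Gamma$ be the graph on $\{1,\dots,q\}$ in which two walks are adjacent if they visit a common node.

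For $2\le j\le2\ell$ and $j$ distinct walks, numbered cyclically, let $Z_j$ count the choices of times $(s_i,t_i)_{i\le j}$ such that $X^i_{t_i}=X^{i+1}_{s_{i+1}}$ for all $i$. By symmetry of $P$ and (9),
$$\mathbb EZ_j=m^{-j}\sum_{s,t}\operatorname{tr}P^{\sum_i|t_i-s_i|}\le m\,(Rb/m)^j. \tag{10}$$

Let $Z$ count the pairs of times at which two given walks occupy the same node. Then $\mathbb EZ=R^2/m$ and $Z^2=Z_2$. Therefore
$$\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{R^2}{mb^2},$$
and the expected number of edges of $\Gamma$ is at least $4q$.

Delete every vertex of $\Gamma$ lying on a cycle of length at most $2\ell$. By (10), the expected number of cycles of length $j\le2\ell$ is at most $m(9b^3/R)^j$.

Condition on the walks of such a cycle. Any other walk meets a given one of them with probability at most $R^2/m$. So the expected number of edges incident with the cycle is at most $j^2+9b^2j\le10b^2j^2$. By (8), the expected number of deleted edges is at most $m/R^2\le q$.

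For some outcome, the remaining *induced* subgraph $\Gamma'$ therefore has at least $3q$ edges. It has no cycle of length at most $2\ell$, and its cycle rank is at least
$$2q\ge c|V|,\qquad c=\frac{\eta}{\Delta R^2}.$$

*Step 3: return to the original graph.* Let $F_0$ be the union of the traces of the remaining walks. For each node $v$ and each edge $e$ of $F_0$, choose remaining walks $i(v)$ and $i(e)$ containing them. Write $[i,i']$ for an edge of $\Gamma'$, with $[i,i]=0$. Define an $\mathbb F_2$-linear map on sets of edges by
$$\Phi(e)=[i(v),i(e)]+[i(e),i(w)]\qquad(e=vw).$$
It maps the cycle space of $F_0$ into that of $\Gamma'$. An element of the latter with at most $2\ell$ edges is zero. Hence $\Phi$ vanishes on cycles of length at most $\ell$.

We show that $\Phi$ maps onto the cycle space of $\Gamma'$. If $e=vw$ lies on a remaining walk $i$, then $\Phi(e)=[i(v),i]+[i,i(w)]$, because the difference belongs to the cycle space and has at most four edges. The same formula follows for any path from $v$ to $w$ in the trace of $i$.

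Given a cycle $i_1,\dots,i_p$ of $\Gamma'$, choose a node $v_j$ common to the walks $i_j$ and $i_{j+1}$, and join $v_{j-1}$ to $v_j$ in the trace of $i_j$. The image of the resulting closed walk is
$$\sum_j\big([i_j,i(v_j)]+[i(v_j),i_{j+1}]\big)=\sum_j[i_j,i_{j+1}],$$
since $\Gamma'$ has no triangle. This proves surjectivity.

Finally, as long as a cycle of length at most $\ell$ remains in $F_0$, delete one of its edges. Surjectivity is preserved: adding that cycle eliminates the deleted edge from an element of the cycle space without changing its image. The final graph has cycle rank at least $c|V|$. Adding isolated nodes makes it spanning. $\square$

We now introduce the *signed consensus model*. Edges carry marks $J_{vw}\in\{-1,0,1\}$, the set $H$ is a point, and
$$S_v=K=[-1,1],\qquad A_v(u)=\sum_{w\sim v}J_{vw}(J_{vw}u_v-u_w),\qquad f_v=u_v^2. \tag{11}$$
Each follower tries to imitate some neighbors and to oppose others. The operator is linear, symmetric and monotone, with energy
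$$\mathcal E(u):=\langle A(u),u\rangle=\frac1{|V|}\sum_{vw\in E,\ J_{vw}\ne0}(u_v-J_{vw}u_w)^2\le2\Delta\|u\|^2 .$$

**Proposition 4.2** *If $\mathcal G$ is not hyperfinite, there are $\zeta\in(0,1)$ and two sequences $(N'_n)_n$, $(N''_n)_n$ of networks on $\mathcal G$ with the same local limit such that, for model (11),*
$$\omega_\varepsilon(N'_n)=1,\qquad\omega_\varepsilon(N''_n)\le1-\frac{\zeta}{2\Delta}\qquad\forall\,n,\ \ \forall\,\varepsilon\in[0,\zeta].$$

**Proof**
Apply Lemma 4.1 with $\ell=n$. This gives graphs $G_n=(V_n,E_n)$ and subgraphs $F_n$, with $|V_n|\to\infty$. Put $J=0$ outside $F_n$. On $F_n$ consider two random signings:

- $J'_{vw}=\sigma_v\sigma_w$, where the $\sigma_v$ are independent fair signs;
- $J''_{vw}$ are independent fair signs.

The two signings have the same law on every forest, as in the example of Ornstein and Weiss [20]. For $n\ge\Delta^{r+1}$, the edges of $F_n$ in any $r$-ball of $G_n$ form a forest. So the frequency of each marked $r$-ball has the same expectation under both signings. Its variance is $O(1/|V_n|)$ for fixed $r$, because disjoint balls are independent.

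Call a signing *balanced* if it has the form $\sigma_v\sigma_w$. By the bound on the cycle rank, balanced signings are a fraction at most $2^{-c|V_n|}$ of all signings of $F_n$. Choose $\zeta$ so small that $(e\Delta/\zeta)^\zeta\le2^{c/2}$. There are then at most $2^{c|V_n|/2}$ sets of at most $\zeta|V_n|$ edges. With probability tending to one, $J''$ therefore differs from every balanced signing on more than $\zeta|V_n|$ edges.

By Chebyshev's inequality and a diagonal choice, we obtain realizations $N'_n,N''_n$ which have this last property and whose ball frequencies differ by quantities tending to zero. Along a subsequence they have a common local limit.

On $N'_n$, the vector $\sigma$ is an exact solution of cost $1$. On $N''_n$, let $u\in\mathcal Q_\varepsilon$ with $\varepsilon\le\zeta$. Testing with $w=0$ gives $\mathcal E(u)\le\zeta$. Let $s\in\{-1,1\}^{V_n}$ satisfy $s_vu_v=|u_v|$. Then $\mathcal E(s)\ge4\zeta$ and $\|s-u\|^2\le1-\bar f(u)$. Hence
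$$2\sqrt\zeta\le\sqrt{\mathcal E(u)}+\sqrt{\mathcal E(s-u)}\le\sqrt\zeta+\sqrt{2\Delta\,(1-\bar f(u))},$$
which gives $\bar f(u)\le1-\zeta/(2\Delta)$. $\square$

Together, these results give a necessary and sufficient condition.

**Theorem 4.1** *For any class $\mathcal G$ of finite graphs with degrees at most $\Delta$, the following are equivalent:*

*(a) $\mathcal G$ is hyperfinite;*

*(b) for every model and every sequence of networks on $\mathcal G$ with a local limit $\mu$, one has $\omega^-=\omega^+=\omega(\mu)$;*

*(c) the security values of model (11) converge along every locally convergent sequence of networks on $\mathcal G$;*

*(d) for every model, security values can be estimated from a bounded sample in the sense of Corollary 3.1.*

**Proof**
Proposition 4.1 and Corollary 3.1 show that (a) implies (b) and (d). Clearly (b) implies (c).

Suppose that (a) fails. Interlacing the sequences of Proposition 4.2 contradicts (c). Moreover, for fixed $t$ and $q$, the laws of the samples from $N'_n$ and $N''_n$ have total variation distance tending to zero. For $\varepsilon=\zeta$ and $\eta<\zeta/(4\Delta)$, the two target intervals are disjoint. So (d) fails as well. $\square$

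## 5 Asymptotically approximating security values: local-global convergence

Outside hyperfinite classes a stronger notion is required. Local-global convergence is the natural candidate, and it succeeds in several cases. The *optimistic values* are defined by replacing the supremum in $\omega_\varepsilon$ by an infimum. Their convergence is understood in the same iterated sense.

**Proposition 5.1** *Let $(N_n)_n$ converge locally-globally. Then the optimistic values converge for every model. The security values converge if $H$ is a point, or if $L_3)$ and $U_2)$ hold.*

**Proof**
For a real local function $g$ and a finite set $Y$, the minima $\min_{y\in Y^V}\bar g(N_n,y)$ converge by definition. Finite nets and uniform continuity extend this to compact metric $Y$.

The proof of Proposition 3.1, applied to $-f$, compares the optimistic values with $\min_{x,u}(\bar f+\lambda\bar\rho)$ and gives the analogue of (3). This proves the first assertion. If $H$ is a point, $W(N_n;g_\lambda)$ is a single maximum, so (3) applies directly.

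Under $L_3)$ and $U_2)$, the middle term of (5) converges. Hence
$$\omega^+\le\liminf_n\omega_{C\alpha}(N_n)+(C+1)\alpha .$$
Letting $\alpha\to0$ gives $\omega^+\le\omega^-$. $\square$

We now show that the conclusion fails for a cost that is convex in $u$. Let edges have colors $0,1,2$, and let
$$(L_iz)_v=\sum_{w:\ vw\text{ has color }i}(z_v-z_w).$$
Take $H=\{-1,1\}$ and $S_v=K=[-1,1]^2$. Writing $u_v=(a_v,b_v)$, define
$$A(u)=(L_1a,\,L_2b),\qquad f_v=\tfrac14(a_v+x_vb_v)^2+x_v(L_0x)_v. \tag{12}$$
The lower level is a linear monotone variational inequality.

A *covering* is a mark-preserving graph map, with fibers of equal size, which sends the edges at each node bijectively onto the edges at its image. The *gap* of a graph is its second smallest Laplacian eigenvalue. The *girth* is the length of a shortest cycle.

**Theorem 5.1** *For every $\ell$ there is a sequence $(N_n)_{n\ge1}$ of connected $18$-regular networks of girth at least $\ell$, with gaps bounded away from zero, such that:*

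*(i) $N_{n+1}$ covers $N_n$, and the sequence converges locally-globally;*

*(ii) for model (12) and every $\varepsilon\ge0$,*
$$\omega_\varepsilon(N_n)=1\quad(n\text{ even}),\qquad\tfrac12\le\omega_\varepsilon(N_n)\le\tfrac12(1+\sqrt\varepsilon)^2\quad(n\text{ odd}).$$

*In particular, $\omega^-=1/2$ and $\omega^+=1$.*

The construction alternates two coverings. One gives the leader a decision that the followers cannot match. The other enables them to match all relevant decisions at once, by additive secret sharing. Expanders enforce agreement, as in [21]. Towers of coverings are a familiar tool in the study of weak containment [1].

**Proof**
Call a $6$-regular graph *good* if its gap is at least $1$. We use two known results, noting that $6-2\sqrt5>1$.

- There are connected $6$-regular graphs of arbitrarily large girth whose second largest adjacency eigenvalue is at most $2\sqrt5$ [16].
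- Every $6$-regular graph has a double covering whose new adjacency eigenvalues are all at most $2\sqrt5$ [17].

By iteration, a good graph has a good covering of degree $2^j$ for every $j$. Call a network *admissible* if each color forms a spanning $6$-regular graph whose components are good.

*Step 1: two ways of lifting a color.* Let $N$ be admissible and let $Z$ be a finite vector space over $\mathbb F_2$. A covering on $V\times Z$ can be specified separately for each color.

- To *mix* a color, replace each of its components $C$ by a good covering on $C\times Z$.
- To *split* a color along $s:V\to Z$, join $(v,z)$ to $(w,z+s(v)+s(w))$ for each edge $vw$ of that color. The new components are copies of the old ones, and $z+s(v)$ is constant on each.

Any combination of these choices preserves admissibility.

*Step 2: the initial network.* Take a good graph of girth at least $\ell$. Its Cartesian cube, colored by coordinate, is admissible.

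If the girth $p$ of this network is below $\ell$, split every color $i$ along $s_i(v)=e_{(v,i)}\in\mathbb F_2^{V\times\{0,1,2\}}$. A cycle of length $p$ is not monochromatic, so at some node $v$ it has exactly one edge of some color $i$. Traversing its lift changes the coordinate $(v,i)$, so the lift is not closed. The girth therefore increases.

Repeat until the girth is at least $\ell$, and let $N_0$ be a connected component of the result.

*Step 3: the sequence.* Obtain $N_n$ from $N_{n-1}$ as follows.

- For odd $n$, take $Z=\mathbb F_2$. Split color $0$ along $s=0$, and mix colors $1$ and $2$.
- For even $n$, let $\mathcal C$ be the set of components of color $0$, let $C(v)$ be the one containing $v$, and take $Z=\mathbb F_2^{\mathcal C}$. Mix color $0$, split color $1$ along $s=0$, and split color $2$ along $s(v)=e_{C(v)}$.

Coverings do not decrease girth. The Laplacian of $N_n$ preserves the functions constant on fibers and their orthogonal complement. A function in that complement has mean zero on every component of a mixed color, so its Rayleigh quotient is at least $1$. Thus all gaps are at least the minimum of $1$ and the gap of $N_0$.

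*Step 4: local-global convergence.* Fix $r$, and let $\beta_n$ be the average size of the balls of radius $r+1$ in $N_n$. Coverings map balls onto balls, so $(\beta_n)_n$ is nondecreasing and bounded.

For $m\ge n$, the covering $N_m\to N_n$ is injective on $B_{r+1}(v)$ except for a fraction at most $\beta_m-\beta_n$ of the nodes $v$. Where it is injective, it is an isomorphism on $B_r(v)$.

Pulling back any $y\in Y^{V(N_n)}$ therefore changes its $r$-ball statistics by an amount tending to zero as $n\to\infty$, uniformly in $y$ and $m\ge n$. It follows that
$$\limsup_n\mathcal D_Y(N_n)\subseteq\liminf_n\mathcal D_Y(N_n),$$
which proves (i).

*Step 5: even $n$.* The components of color $0$ in $N_n$ are the sets $C\times Z$. Given $x$, let $(-1)^{\xi_C}$ be a majority sign on $C\times Z$. Let $p$ be the fraction of all nodes at which $x$ differs from the majority sign of its component.

A sign vector with minority fraction $t\le1/2$ has variance $4t(1-t)\ge t$. Since the components are good, $\langle x,L_0x\rangle\ge p$. Define
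$$a_{(v,z)}=(-1)^{\xi\cdot z},\qquad b_{(v,z)}=(-1)^{\xi\cdot(z+e_{C(v)})}.$$
Then $L_1a=L_2b=0$, so $(a,b)$ is an exact solution. Moreover, $a_{(v,z)}b_{(v,z)}=(-1)^{\xi_{C(v)}}$. Hence
$$\bar f(x,a,b)=1-p+\langle x,L_0x\rangle\ge1 .$$
The decision $x\equiv1$ gives $\bar f\le1$ for every $u$. Therefore $\omega_\varepsilon(N_n)=1$.

*Step 6: odd $n$.* Choose $x_{(v,z)}=(-1)^z$, so that $L_0x=0$. Let $(a,b)\in\mathcal Q_\varepsilon(x)$. Let $a^\circ$ and $b^\circ$ be the averages of $a$ and $b$ over the components of colors $1$ and $2$, respectively. Testing with $w=0$ gives
$$\|a-a^\circ\|^2+\|b-b^\circ\|^2\le\langle a,L_1a\rangle+\langle b,L_2b\rangle\le\varepsilon .$$
Both colors were mixed, so $a^\circ$ and $b^\circ$ do not depend on $z$. Thus $\langle a^\circ,xb^\circ\rangle=0$, and
$$\bar f(x,a,b)=\tfrac14\|a+xb\|^2\le\tfrac14\big(\sqrt2+\sqrt{2\varepsilon}\big)^2=\tfrac12(1+\sqrt\varepsilon)^2 .$$
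Finally, for any $x$, the constant vectors $(1,1)$ and $(1,-1)$ are exact solutions whose costs add up to at least $1$. Hence $\omega_\varepsilon(N_n)\ge1/2$. $\square$

To state a consequence, call a *single-level value of finite range* any quantity
$$m(N)=\inf_{y\in Y^V}\bar g(N,y),$$
where $Y$ is an arbitrary nonempty set and $g$ is an arbitrary invariant function of the decorated ball of some fixed radius, with values in $\mathbb R\cup\{+\infty\}$. Neither compactness nor continuity is required. This covers the exact optimistic value of every model, as well as problems with unbounded multipliers and local complementarity constraints.

**Corollary 5.1** *Let $m_1,\dots,m_q$ be single-level values of finite range, and let $\Psi:[-\infty,+\infty]^q\to[-\infty,+\infty]$ be continuous. For model (12),*
$$\sup_N\big|\omega_0(N)-\Psi(m_1(N),\dots,m_q(N))\big|\ge\tfrac14 ,$$
*where $N$ ranges over the $18$-regular networks.*

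**Proof**
Let $r$ bound the radii, and apply Theorem 5.1 with $\ell=2r+2$. The coverings are then isomorphisms on all $r$-balls. Pulling back decisions shows that each sequence $(m_i(N_n))_n$ is nonincreasing. Hence $\Psi(m_1(N_n),\dots,m_q(N_n))$ converges in the extended line, whereas $\omega_0(N_n)$ alternates between $1/2$ and $1$. $\square$

## 6 Concluding remarks

For networks of bounded degree, Theorem 4.1 identifies exactly the classes on which neighborhood statistics determine the outcome of the scheme of [13] for all models. On those classes, an estimate between the exact and the regularized security value, up to a prescribed error, requires only a bounded number of problems of bounded dimension. Theorem 5.1 exhibits a further difficulty peculiar to the pessimistic attitude: all optimistic values may converge while a security value does not.

The results have some restrictions. Interactions have finite range, so long-range origin–destination constraints are not covered. The tolerance is averaged over the nodes, which allows a small fraction of followers to be far from equilibrium. The necessity part of Theorem 4.1 uses marks on the edges. Finally, Theorem 5.1 is proved on specially constructed graphs, and we do not know whether local-global convergence is insufficient on every class that is not hyperfinite.
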